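# A short proof of consistency in Bayesian monotone function estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper gives an elementary proof of the consistency theorem of Shively, Sager and Walker. The setting is regression on a continuous non-decreasing function on [0,1], with independent, identically distributed covariates and normal errors of unknown variance. The prior is any proper distribution on this model with the true parameter in its Kullback–Leibler support. Jensen's inequality and a summation by parts show that the posterior mean-square error at the design points tends to 0 almost surely. Hellinger consistency of both the posterior and the posterior mean follows. If the covariate distribution charges every interval, so does uniform consistency on closed subintervals of (0,1). This extends to [0,1] when there are also atoms at both end points or the prior lies in a finite dimensional linear space. An example shows that the original unrestricted claim of uniform consistency on [0,1] is false.

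*Keywords*: Asymptotic properties; Isotonic regression; Kullback–Leibler support; Posterior mean

## 1. Introduction

A regression function is often known to be monotone when little else is known about it. A Bayesian analysis then places a prior on the monotone functions and reports the posterior mean. In a general infinite dimensional model, positive prior mass near the truth does not guarantee Hellinger consistency (Barron *et al.*, 1999). The main theoretical result of Shively *et al.* (2009), given in their Section 5, is that for monotone regression it does. They assert consistency of the posterior and of the Bayes estimator, in a Hellinger distance and in the supremum metric.

Their argument controls the maximized likelihood through a theorem of Robertson and Wright (1975) on isotonic regression. It then combines the square-root bound of Walker and Hjort (2001) with the lower bound of Schwartz (1965) on the marginal likelihood. The Bayes estimator is treated by an appeal to convexity, and the supremum metric by two total variation estimates. Bariletto and Walker (2026) have developed the maximized likelihood approach for general density models.

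Other work relies largely on tests. Salomond (2014) treated monotone densities under particular mixture priors, and Jeong (2025) treated normal models with unknown variance. Bariletto *et al.* (2025) strengthened Schwartz's weak consistency by means of an identifiability condition. For monotone regression, Lin and Dunson (2014) and Chakraborty and Ghosal (2021) obtained rates for particular projected priors and posteriors. Tests and the square-root bound control posterior probabilities, so the posterior mean of an unbounded parameter requires a further argument.

We bound a posterior second moment instead, which deals with the posterior and its mean together. Let $Q_n$ be the likelihood raised to the power $-2/n$, suitably scaled. Its posterior mean is asymptotically at most the true error variance. On the other hand, $Q_n$ is at least that variance plus a multiple of the squared estimation error, apart from a vanishing term. Hence the posterior mean of the squared error tends to 0. No tests, entropy bounds, properties of the isotonic estimator or moments of the prior are needed, and only textbook probability is used without proof.

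Several ingredients are known. The lower bound on the marginal likelihood is Schwartz's, and the identity to which we apply Jensen's inequality is the harmonic mean identity of Newton and Raftery (1994). Zhang (2006) bounded posterior expected losses by related convexity arguments. That normal noise is nearly orthogonal to all monotone vectors is familiar, in sharper forms, from least squares theory (Meyer and Woodroofe, 2000; Zhang, 2002; Amelunxen *et al.*, 2014). The passage from average to pointwise error quantifies an observation of Shively *et al.* (2009). The contribution here is the short route through $Q_n$.

One part of the original assertion has to be corrected. Under its hypotheses, consistency can fail at $x=0$ and $x=1$. We prove the Hellinger statements in full, and the uniform statements on exactly those closed intervals on which they hold for every prior satisfying the support condition.

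Section 2 sets out the model, and Section 3 states and proves the theorem. Section 4 gives the counterexample at the end points. Section 5 applies the theorem to the priors of Shively *et al.* (2009).

## 2. Monotone regression with a general prior

### 2.1. The model

Let $\Theta$ be the set of continuous non-decreasing functions on [0,1], with the Borel sets of the supremum norm. The data satisfy

$$y_i=\theta_0(x_i)+e_i,\qquad i=1,2,\ldots,$$

where $\theta_0\in\Theta$, the $x_i$ have an arbitrary common distribution $G_0$ on [0,1], the $e_i$ are $N(0,\sigma_0^2)$ with $\sigma_0>0$, and all the $x_i$ and $e_i$ are independent. The parameter is $\xi=(\theta,\sigma)\in\Theta\times(0,\infty)$, with true value $\xi_0=(\theta_0,\sigma_0)$.

Write $\langle u,v\rangle_n=n^{-1}\sum_{i=1}^n u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, identifying a function with its values at $x_1,\ldots,x_n$. The likelihood is $\{2\pi \mathrm e\,Q_n(\xi)\}^{-n/2}$, where

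$$Q_n(\xi)=\sigma^2\exp\left(\frac{\|y-\theta\|_n^2}{\sigma^2}-1\right).\tag{1}$$

### 2.2. Prior distributions

The Kullback–Leibler divergence from $\xi_0$ to $\xi$ is

$$K(\xi)=\log\left(\frac{\sigma}{\sigma_0}\right)+\frac{\sigma_0^2+\int(\theta-\theta_0)^2\,\mathrm dG_0}{2\sigma^2}-\frac12 .$$

The prior $\Pi$ may be any probability measure on $\Theta\times(0,\infty)$ such that

$$\Pi\{\xi:K(\xi)<\delta\}>0\qquad\text{for all }\delta>0.\tag{2}$$

Reversing the arguments of the divergence gives the same condition, because either version tends to 0 exactly when $\sigma\to\sigma_0$ and $\int(\theta-\theta_0)^2\,\mathrm dG_0\to0$.

### 2.3. Bayesian estimation of $\theta$ and $\sigma$

The posterior is

$$\Pi_n(\mathrm d\xi)=Z_n^{-1}Q_n(\xi)^{-n/2}\,\Pi(\mathrm d\xi),\qquad Z_n=\int Q_n^{-n/2}\,\mathrm d\Pi,\tag{3}$$

and $E_n$ denotes expectation under $\Pi_n$. The Bayes estimator $\bar\xi_n=(\bar\theta_n,\bar\sigma_n)$ is given by $\bar\theta_n(x)=E_n\theta(x)$ and $\bar\sigma_n^2=E_n\sigma^2$. Jensen's inequality, which in particular gives $E_n\sigma\le\bar\sigma_n$, shows that

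$$\{\bar\theta_n(x)-\theta_0(x)\}^2\le E_n\{\theta(x)-\theta_0(x)\}^2,\qquad(\bar\sigma_n-\sigma_0)^2\le E_n(\sigma-\sigma_0)^2.\tag{4}$$

With $d_{\mathrm H}(f_1,f_2)=1-\int\sqrt{f_1f_2}$, the two distances of interest are

$$d(\xi,\xi_0)=\int d_{\mathrm H}[N\{\theta(x),\sigma^2\},N\{\theta_0(x),\sigma_0^2\}]\,G_0(\mathrm dx),$$

$$D_{a,b}(\xi,\xi_0)=\max\Big\{\sup_{a\le x\le b}|\theta(x)-\theta_0(x)|,\ |\sigma/\sigma_0-1|\Big\}.$$

Wherever a posterior mean does not exist finitely, we count the error as infinite and set $d_{\mathrm H}=1$. The inequalities (4) remain true under this convention.

## 3. Asymptotic properties of the posterior and the Bayes estimator

*Theorem 1.* In the model of Section 2.1, let the prior satisfy condition (2). With probability 1 the following statements hold.

(a) $E_n\{\|\theta-\theta_0\|_n^2+(\sigma-\sigma_0)^2\}\to0$.

(b) $\Pi_n\{d(\xi,\xi_0)>\varepsilon\}\to0$ for all $\varepsilon>0$, and $d(\bar\xi_n,\xi_0)\to0$.

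(c) Suppose that $G_0$ charges every subinterval of [0,1] of positive length, and let $0<a<b<1$. Then $\Pi_n\{D_{a,b}(\xi,\xi_0)>\varepsilon\}\to0$ for all $\varepsilon>0$, and $D_{a,b}(\bar\xi_n,\xi_0)\to0$. We may take $a=0$ if $G_0\{0\}>0$, and $b=1$ if $G_0\{1\}>0$.

(d) Suppose that $G_0$ charges every such interval and that, with prior probability 1, $\theta$ lies in a fixed finite dimensional linear space of continuous functions. Then the conclusions of part (c) hold with $[a,b]=[0,1]$.

The proof rests on a lower bound and an upper bound.

### 3.1. A lower bound for the residual sum of squares

*Lemma 1.* With probability 1 there are positive numbers $s_n\to\sigma_0$ such that, for all large $n$,

$$\|y-\theta\|_n^2\ge s_n^2+\tfrac12\|\theta-\theta_0\|_n^2\qquad\text{for all }\theta\in\Theta.$$

*Proof.* For each $n$, relabel the observations so that $x_1\le\ldots\le x_n$, breaking ties by the original index. The errors remain independent $N(0,\sigma_0^2)$ variables. Put $L_n=\sigma_0\log n$. The sum of the first $k$ errors exceeds $L_n\sqrt k$ in absolute value with probability at most $2\exp\{-(\log n)^2/2\}$, and the same is true of the sum of the last $k$. Since $\sum_n4n\exp\{-(\log n)^2/2\}<\infty$, almost surely none of these $2n$ events occurs once $n$ is large.

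For such $n$ and any $v_1\ge\ldots\ge v_n\ge v_{n+1}=0$, summation by parts and the Cauchy–Schwarz inequality give

$$\Big|\sum_{k=1}^n e_kv_k\Big|\le L_n\sum_{k=1}^n(v_k-v_{k+1})\sqrt k\le L_n\sum_{k=1}^n\frac{v_k}{\sqrt k}\le L_n(1+\log n)^{1/2}\Big(\sum_{k=1}^n v_k^2\Big)^{1/2}.$$

Reversing the order gives the same final bound for non-negative non-decreasing vectors. Applying these bounds to the negative and positive parts of $\theta\in\Theta$, we obtain

$$|\langle e,\theta\rangle_n|\le\eta_n\|\theta\|_n,\qquad \eta_n=2L_n\{(1+\log n)/n\}^{1/2}\to0.$$

Let $h=\theta-\theta_0$ and $M=\sup|\theta_0|$. Then $\langle e,h\rangle_n\le\eta_n(\|\theta\|_n+\|\theta_0\|_n)\le\eta_n(\|h\|_n+2M)$. Since $2\eta_n\|h\|_n\le\frac12\|h\|_n^2+2\eta_n^2$,

$$\|y-\theta\|_n^2=\|e\|_n^2-2\langle e,h\rangle_n+\|h\|_n^2\ge(\|e\|_n^2-2\eta_n^2-4M\eta_n)+\tfrac12\|h\|_n^2.$$

The term in parentheses tends to $\sigma_0^2$ by the strong law of large numbers. For large $n$ we take it as $s_n^2$. ∎

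### 3.2. An upper bound for the posterior mean of $Q_n$

The inequality $\exp(u-1)\ge u$ and lemma 1 give, for all large $n$ and all $\xi$,

$$Q_n(\xi)\ge\|y-\theta\|_n^2\ge s_n^2+\tfrac12\|\theta-\theta_0\|_n^2.\tag{5}$$

In particular $0<Z_n<\infty$, so the posterior is well defined.

*Lemma 2.* Under condition (2), $\limsup_n E_nQ_n\le\sigma_0^2$ with probability 1.

*Proof.* For each fixed $\xi$, the strong law gives $Q_n(\xi)\to\sigma_0^2\exp\{2K(\xi)\}$ almost surely. By Fubini's theorem, for almost every data sequence this limit holds for $\Pi$-almost all $\xi$. Fix such a sequence and any $q>\sigma_0^2$. By condition (2), $(q/Q_n)^{n/2}\to\infty$ on a set of positive prior probability, so $q^{n/2}Z_n\to\infty$ by Fatou's lemma. For large $n$, Jensen's inequality and equation (3) now give

$$(E_nQ_n)^{n/2}\le E_n(Q_n^{n/2})=1/Z_n\le q^{n/2}.\qquad∎$$

### 3.3. Proof of theorem 1

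Let $G_n$ be the empirical distribution of $x_1,\ldots,x_n$. Fix a data sequence for which both lemmas hold and $G_n(I)\to G_0(I)$ uniformly over intervals $I$. By the Glivenko–Cantelli theorem, almost every sequence qualifies. The rest of the argument is deterministic.

*Part (a).* For $t\ge-1$ we have $\exp(t)\ge1+t+t^2/2+t^3/6\ge1+t+t^2/3$. Taking $t=s_n^2/\sigma^2-1$ and using lemma 1 in equation (1),

$$Q_n(\xi)\ge\sigma^2\exp(t)\ge s_n^2+\frac{(s_n^2-\sigma^2)^2}{3\sigma^2}\ge s_n^2+\tfrac13(\sigma-s_n)^2.$$

Together with inequality (5), this gives

$$E_n\{\|\theta-\theta_0\|_n^2+(\sigma-s_n)^2\}\le5(E_nQ_n-s_n^2).$$

Part (a) follows from lemma 2 and $s_n\to\sigma_0$.

*From average to pointwise error.* Let $\omega$ be the modulus of continuity of $\theta_0$. Put $g_n(x,\delta)=\min\{G_n[x-\delta,x],G_n[x,x+\delta]\}$, and define $g_0$ from $G_0$ in the same way.

Suppose that $\theta(x)-\theta_0(x)=\omega(\delta)+c$ with $c>0$. By monotonicity, $\theta-\theta_0\ge c$ on $[x,x+\delta]\cap[0,1]$, so $\|\theta-\theta_0\|_n^2\ge c^2g_n(x,\delta)$. A negative deviation persists to the left in the same way. Hence, whenever $g_n(x,\delta)>0$,

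$$|\theta(x)-\theta_0(x)|\le\omega(\delta)+g_n(x,\delta)^{-1/2}\|\theta-\theta_0\|_n.\tag{6}$$

Now let $S\subset[0,1]$ satisfy

$$\inf_{x\in S}g_0(x,\delta)>0\qquad\text{for every }\delta>0.\tag{7}$$

Since $g_n\to g_0$ uniformly, inequality (6) and part (a) give $\limsup_nE_n\sup_S|\theta-\theta_0|^2\le2\omega(\delta)^2$. Letting $\delta\to0$,

$$E_n\sup_{x\in S}|\theta(x)-\theta_0(x)|^2\to0.\tag{8}$$

*Part (b).* Condition (7) holds with $S=\{x\}$ for $G_0$-almost every $x$. Indeed, a point at which it fails is not an atom, and it lies in the closure of one of the countably many open intervals that make up the complement of the support of $G_0$ in the real line. Therefore

$$\rho_n(x)=E_n[\{\theta(x)-\theta_0(x)\}^2+(\sigma-\sigma_0)^2]\to0\qquad\text{for }G_0\text{-almost all }x.$$

For two normal distributions, $d_{\mathrm H}\{N(\mu,\sigma^2),N(\mu_0,\sigma_0^2)\}=1-(1-u)^{1/2}\exp(-v)$, where

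$$u=\frac{(\sigma-\sigma_0)^2}{\sigma^2+\sigma_0^2},\qquad v=\frac{(\mu-\mu_0)^2}{4(\sigma^2+\sigma_0^2)}.$$

This is at most $u+v\le\{(\mu-\mu_0)^2+(\sigma-\sigma_0)^2\}/\sigma_0^2$. By Fubini's theorem for the posterior, and by inequalities (4) for the estimator,

$$\max\{E_nd(\xi,\xi_0),\,d(\bar\xi_n,\xi_0)\}\le\int\min\{1,\rho_n(x)/\sigma_0^2\}\,G_0(\mathrm dx).$$

The integral tends to 0 by bounded convergence. Markov's inequality completes part (b).

*Part (c).* We check condition (7) for $S=[a,b]$. Divide [0,1] into $m$ equal cells, where $2/m\le\min(\delta,a,1-b)$. For $x\in[a,b]$, each of $[x-\delta,x]$ and $[x,x+\delta]$ contains a cell, and each of the finitely many cells has positive probability.

If $G_0\{1\}>0$, the term $1-b$ may be dropped from the minimum, because $[x,x+\delta]$ either lies in [0,1] or contains the atom. Likewise $a$ may be dropped if $G_0\{0\}>0$.

Thus result (8) holds for $S=[a,b]$. With part (a), Markov's inequality gives the statement about the posterior, and inequalities (4) give the statement about the estimator.

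*Part (d).* Let $V$ be spanned by the given space and $\theta_0$. A continuous function that vanishes $G_0$-almost everywhere vanishes identically, so $V$ has a basis that is orthonormal in $L^2(G_0)$. Its Gram matrix under $G_n$ tends to the identity, since $G_n\to G_0$ weakly. All norms on $V$ are equivalent, so there is a constant $C$ with $\sup|h|\le C\|h\|_n$ for all $h\in V$ and all large $n$. Part (a) now gives result (8) for $S=[0,1]$, and we conclude as in part (c). ∎

Appendix A shows that the posterior probabilities in parts (b) and (c) decay exponentially.

## 4. Behaviour at the end points

The restriction on $a$ and $b$ in theorem 1, part (c), cannot be removed for any true parameter.

*Proposition 1.* Suppose that $G_0\{1\}=0$. For every $\xi_0$ there is a prior satisfying condition (2), with $\theta$ and $\sigma$ independent, such that for all $n$ and all data

$$\Pi_n\{D_{a,1}(\xi,\xi_0)\ge1\}=1\quad(0\le a<1),\qquad\bar\theta_n(1)=\theta_0(1)+1.$$

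The corresponding failure occurs at 0 if $G_0\{0\}=0$.

*Proof.* Give probability $2^{-k}$ to $\theta_k(x)=\theta_0(x)+x^k$, $k\ge1$. Independently, let $\sigma$ be uniform on $(\sigma_0/2,2\sigma_0)$. Each $\theta_k$ is in $\Theta$, and $\int(\theta_k-\theta_0)^2\,\mathrm dG_0\to G_0\{1\}=0$, so condition (2) holds. However, $\theta_k(1)=\theta_0(1)+1$ for every $k$. At the other end point use $\theta_0(x)-(1-x)^k$. ∎

With $G_0$ uniform, this contradicts both assertions of Shively *et al.* (2009) about the supremum over [0,1]. Their proof assumes that a large deviation at one point persists over an interval of fixed length. Monotonicity propagates an upward deviation only to the right, and at $x=1$ there is no room for it to do so.

Their passage from the posterior to the Bayes estimator also needs replacing. It uses convexity of $d(\cdot,\xi_0)$, but $c\mapsto d\{(\theta_0+c,\sigma_0),\xi_0\}$ is bounded and non-constant on the real line, so it is not convex. Theorem 1, part (b), shows that the conclusion of that step is nevertheless correct.

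## 5. Application—spline priors

With the candidate knots fixed, both priors that Shively *et al.* (2009) use for computation lie in finite dimensional linear spaces. One is a space of piecewise linear functions and the other is a space of quadratic splines. If condition (2) holds and $G_0$ charges every interval, part (d) gives uniform consistency on all of [0,1].

Their infinite dimensional prior $\Pi$ sets

$$\theta(x)=\alpha+\int_0^x\exp\{\beta+\tau w(t)\}\,\mathrm dt,$$

where $w$ is a Wiener process. Parts (a)–(c) apply to it under their stated conditions. We do not determine whether this particular prior is consistent at an end point that is not an atom.

Shively *et al.* (2009) also remark that the number of knots may tend to infinity with $n$ at any rate. Their approximation to $\Pi$ on $m$ cells is the distribution of $(T_m\theta,\sigma)$, where

$$T_m\theta(x)=\theta(0)+\int_0^x\theta'(\lfloor mt\rfloor/m)\,\mathrm dt.$$

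Suppose that $\Pi$ satisfies condition (2), and use this approximation at sample size $n$ with any deterministic sequence $m_n\to\infty$. Then $Z_n=\int Q_n(T_{m_n}\theta,\sigma)^{-n/2}\,\mathrm d\Pi$. Since $\theta'$ is continuous,

$$\big|\,\|y-T_{m_n}\theta\|_n-\|y-\theta\|_n\big|\le\sup|T_{m_n}\theta-\theta|\to0.$$

So $Q_n(T_{m_n}\theta,\sigma)$ has the same limit as $Q_n(\theta,\sigma)$, and the proof of lemma 2 applies unchanged. The prior enters the proofs of parts (a)–(c) only through that lemma. These parts therefore hold for the sequence of approximating priors as well.

## Appendix A

The argument of Shively *et al.* (2009) passes through two further statements, which follow quickly from Section 3. We assume condition (2) and keep the data sequence that was fixed in Section 3.3.

First, the maximized likelihood ratio grows subexponentially, which is their result (6). If $l_n$ denotes the likelihood, inequality (5) gives

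$$0\le\frac1n\log\left\{\frac{\sup_\xi l_n(\xi)}{l_n(\xi_0)}\right\}\le\frac12\log\left\{\frac{Q_n(\xi_0)}{s_n^2}\right\}\to0.$$

Second, the posterior probability of $A=\{\xi:d(\xi,\xi_0)>\varepsilon\}$ decays exponentially. The only property of $\Pi_n$ that is used in proving parts (a)–(c) is $\limsup_n E_nQ_n\le\sigma_0^2$. Those proofs therefore apply also to point masses, and along subsequences. It follows that

$$\liminf_n\,\inf_{\xi\in A}Q_n(\xi)>\sigma_0^2,$$

since otherwise a sequence of points of $A$ would converge to $\xi_0$ in $d$. Choose $q<q'$ strictly between $\sigma_0^2$ and this lower limit. The proof of lemma 2 gives $Z_n\ge q^{-n/2}$ for large $n$, and hence

$$\Pi_n(A)\le(q/q')^{n/2}$$

for large $n$. Under the conditions of part (c), the same argument applies with $D_{a,b}$ in place of $d$.
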